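# Optimal Latency of Erasure-coded Storage up to a Polylogarithmic Factor, under Bounded Mean Residual Service Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** An erasure-coded storage system serves a request for file $i$ by reading any $k_i$ of its $n_i$ chunks. We determine the least mean latency that a scheduler can achieve up to a factor $O(\log^5(2mR))$, where $m$ is the number of nodes and $R$ is the ratio of the fastest to the slowest service rate. We assume Poisson arrivals, non-preemptive and non-redundant reads, and service times whose mean residual life is at most a constant times their mean. The factor does not depend on the codes, the placement, the number of files or the load. The answer is the value of a convex program over deadlines and cuts. A policy with parameters computable in polynomial time attains the bound, using no extra service capacity. The same guarantee holds when code lengths and placement are optimized together with scheduling, provided that the storage budget may be exceeded by a fixed factor $1+\eta$ and by an additive term independent of the number of files.

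## I. Introduction

### A. Motivation

A scheduler for coded storage makes two decisions. It chooses which nodes serve each request, and it chooses the order in which each node works. The decisions interact because a request ends only with its last chunk. A hundred waiting chunks may delay one user or a hundred.

Xiang, Lan, Aggarwal and Chen [1] formulated this problem for heterogeneous files and called its solution *optimal scheduling*. They bounded its latency from above by that of *probabilistic scheduling*, which picks nodes with fixed probabilities and serves chunks in arrival order. They then searched for a local optimum of this bound over codes and placements. Two questions remained. What is the latency of optimal scheduling? And can a tractable design be guaranteed to come close to the best codes, placement and scheduler? We answer both up to a polylogarithmic factor, under the assumptions in the abstract.

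### B. Related Work

**Analysis of specific policies.** Latency bounds are known for reservation policies [3], fork-join policies [4] and probabilistic scheduling [1], [5]. Wang et al. [6] found the asymptotic delay of uniform probabilistic scheduling. The monograph [2] surveys this area and describes the optimal policy for heterogeneous files as unknown.

**Optimality results.** Optimal or near-optimal policies are known when downloads share a pool of threads [7], [8]. For single-task jobs with compatibility constraints, there are asymptotic results on well-connected graphs [9], [10]. Heavy-traffic results for a fixed system appear in [11], [12]. These results do not give a guarantee that is uniform over codes, placements and loads.

**Balancing on graphs.** The closest work in technique is that of Bansal and Feldheim [13]; see also [14]. They balance balls on a graph by controlling the sets of a Räcke decomposition, and we borrow this idea. Their problem has no service and no multi-chunk requests. Here arrivals at different nodes are correlated, and the cost of a backlog depends on which requests compose it. We also use Räcke's routing theorem [15] and the processor-demand argument for earliest-deadline-first (EDF) scheduling [16].

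### C. Our Contributions

Let $L=\lceil\log_2(2mR)\rceil$. In the model of Section II we prove three results.

1. A convex program gives a lower bound on the latency of every policy, up to a constant (Theorem 1).
2. Probabilistic scheduling with feedback and deadlines comes within $O(L^5)$ of that bound. Its parameters can be computed in polynomial time (Theorems 2 and 3).
3. With a relaxed storage budget, the same factor is achievable against all code lengths, placements and policies (Theorem 4).

The factor contains no power of $k_i$. An analysis that only counts waiting chunks cannot give such a result: Section V shows policies with the same chunk backlog whose latencies differ by a factor of nearly $m$.

## II. System Model

We use the model of [1]. The nodes form a set $\mathcal M=\{1,\dots,m\}$. File $i\in\{1,\dots,r\}$ is encoded with an $(n_i,k_i)$ MDS code and has one chunk on each node of a set $\mathcal S_i$. Its requests form an independent Poisson process of rate $\lambda_i>0$, and $\hat\lambda=\sum_i\lambda_i$. For a vector $x$ and a set $J$ we write $x(J)=\sum_{j\in J}x_j$.

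A node performs one read at a time. All read times are independent. Those of node $j$ are distributed as $X_j>0$, with mean $1/\mu_j$. Put $R=\mu_{\max}/\mu_{\min}$. We assume that, for some $\kappa\ge1$,

$$\mathbb E[X_j-y\mid X_j>y]\le\kappa/\mu_j\quad\text{whenever }y\ge0\text{ and }\mathbb P(X_j>y)>0.\tag{1}$$

Deterministic, exponential and shifted exponential times satisfy (1) with $\kappa=1$. Every bounded or phase-type law satisfies it with some $\kappa$. Unless stated otherwise, constants $C$ and those in $O(\cdot)$ depend only on $\kappa$.

Let $Y=\mu_jX_j$. Induction with the identity $\mathbb E(Y-y)_+^q=q\int_y^\infty\mathbb E(Y-z)_+^{q-1}dz$ gives, for integers $q\ge1$,

$$\mathbb E[(Y-y)^q\mid Y>y]\le q!\,\kappa^q,\qquad \mathbb EY^q\le q!\,\kappa^{q-1}.\tag{2}$$

**Definition 1 (Optimal scheduling).** A *policy* serves each file-$i$ request by exactly $k_i$ uninterrupted reads at distinct nodes of $\mathcal S_i$. It may know the rates and distributions, use the observed history, randomize, postpone assignments and leave nodes idle. It learns a read time only by observing the read. The system starts empty. With $N(t)$ the number of unfinished requests, the mean latency is defined through Little's law as

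$$\bar T=\limsup_{t\to\infty}\frac1{\hat\lambda t}\int_0^t\mathbb EN(s)\,ds .$$

The optimal latency $T^*$ is the infimum of $\bar T$ over all policies.

## III. Latency of Optimal Scheduling

### A. Plans and cuts

**Definition 2 (Plan).** A *plan* is a finite list of classes. Class $a$ has a file $i(a)$, a rate $\nu_a\ge0$, a deadline $D_a$ and marginals $\pi_a\in[0,1]^{\mathcal M}$, subject to the following conditions.

- The rates of the classes of file $i$ sum to $\lambda_i$.
- $\pi_a(\mathcal M)=k_{i(a)}$, and $\pi_{aj}=0$ unless $j\in\mathcal S_{i(a)}$ and $1/\mu_j\le D_a$.
- The load $\Lambda_j=\sum_a\nu_a\pi_{aj}$ leaves a slack $\delta_j=\mu_j-\Lambda_j\ge0$.

The *value* of the plan is $\sum_a\nu_aD_a$.

By [1, Theorem 1], any vector in $[0,1]^{\mathcal M}$ with integer sum $k$ is the vector of inclusion probabilities of a random $k$-set. Marginals can therefore always be implemented.

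For a vector of marginals $\pi$, put $p_j=\min(\pi_j,1-\pi_j)$ and $f_\pi(J)=p(J)\,p(\mathcal M\setminus J)/p(\mathcal M)$, with $0/0=0$. A plan defines a graph on the nodes with capacities and cut function

$$c_{jl}=\sum_a\nu_a\frac{p_{aj}p_{al}}{p_a(\mathcal M)}\quad(j\ne l),\qquad f(J)=\sum_{j\in J,\,l\notin J}c_{jl}=\sum_a\nu_af_{\pi_a}(J).$$

This graph measures how much load can be moved. Let $\varphi$ be an antisymmetric flow with $|\varphi_{jl}|\le c_{jl}/2$, and set

$$\pi^\varphi_{aj}=\pi_{aj}-\sum_{l\ne j}\frac{p_{aj}p_{al}}{p_a(\mathcal M)}\,\frac{\varphi_{jl}}{c_{jl}}.\tag{3}$$

These are valid marginals, since the sum is unchanged and $|\pi^\varphi_{aj}-\pi_{aj}|\le p_{aj}/2$. They lower the load of node $j$ by $(\operatorname{div}\varphi)_j=\sum_l\varphi_{jl}$.

Let $\bar\pi_i=\sum_{a:\,i(a)=i}\nu_a\pi_a/\lambda_i$. For nonempty $J\subseteq\mathcal M$ and $t>0$, define

$$\sigma(J)^2=\sum_i\lambda_i\,\bar\pi_i(J)^2,\qquad c(J)=\delta(J)+f(J),$$

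$$K_t(J)=|J|+t\,c(J)+\sum_a\nu_a\,\pi_a(J)\min(D_a,t).$$

Over a period of length $t$, the demand on $J$ fluctuates by about $\sigma(J)\sqrt t$. The quantity $K_t(J)$ adds up the ways to absorb this fluctuation: reads in progress, spare capacity, rerouting, and postponing chunks within their deadlines.

**Problem DCM (deadline-cut minimization).**

$$\Psi^*=\inf_{\text{plans}}\ \sum_a\nu_aD_a\qquad\text{s.t.}\quad \sigma(J)\sqrt t\le50\kappa\,K_t(J)\quad\forall J\neq\emptyset,\ t>0.\tag{4}$$

Rounding deadlines up to the grid $\{2^b/\mu_{\max}\}_{b\ge0}$ at most doubles the value. Once the deadlines are fixed, the problem is convex in the variables $(\nu_a,\nu_a\pi_a)$. Indeed, $\sigma(J)$ is a norm of a linear function of them, and $f_\pi(J)$ is concave in $\pi$.

### B. Lower bound

Assigning requests to classes at random adds noise of its own. We measure it by

$$\operatorname{dev}(J)=\sum_a\nu_a\,|\pi_a(J)-\bar\pi_{i(a)}(J)|,$$

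and call a plan *mixed* if $\operatorname{dev}(J)\le16f(J)$ for all $J$.

**Lemma 1.** *Every plan $P$ can be converted in polynomial time into a plan $P'$ with the same vectors $\bar\pi_i$ and at most four times the value. No term of $K_t(J)$ decreases, the largest deadline of each file at most doubles, and*

$$\operatorname{dev}_{P'}(J)\le\operatorname{dev}_P(J)\le16f_{P'}(J)\quad\text{for all }J.$$

**Theorem 1.** *Under (1), every policy satisfies $\hat\lambda\bar T\ge\Psi^*/(68\kappa)$.*

The proof, in Appendix B, reads a plan off the long-run behavior of the policy.

### C. Upper bound

Our policy draws a class for each arriving request and dispatches the request at once with the marginals (3). The flow $\varphi$ varies over time in response to recent fluctuations, with a separate routing scheme for each time scale. Nodes serve chunks in EDF order, with deadlines stretched by $O(L^5)$. Appendix C gives the construction, which uses only a short list of the constraints in (4).

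**Lemma 2.** *Assume (1), fix $\beta\ge1$, and consider a mixed plan of value at most $\Psi$. One can compute in polynomial time a list of pairs $(J,t)$ with the following property. If $\sigma(J)\sqrt t\le\beta K_t(J)$ for every listed pair, then an explicit policy has $\sup_t\mathbb EN(t)\le CL^5\Psi$. The listed times lie in a set $\mathcal T$ of size $O(L)$ determined by $\Psi,\beta,\kappa$ and the service rates. Constants here depend on $\kappa$ and $\beta$.*

Applying Lemmas 1 and 2 to a feasible plan of value at most $2\Psi^*$, and combining with Theorem 1, gives our main result.

**Theorem 2.** *Under (1), for all codes, placements and arrival rates,*

$$\frac{\Psi^*}{68\kappa\,\hat\lambda}\ \le\ T^*\ \le\ CL^5\,\frac{\Psi^*}{\hat\lambda}.$$

*The upper bound is achieved by a policy that assigns all chunks of a request on arrival.*

**Theorem 3.** *Under (1), if $T^*<\infty$ and the data are rational, the parameters of a policy with $\bar T\le CL^5T^*$ can be computed in polynomial time.*

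## IV. Application: Joint Latency and Cost Optimization

As in [1], let the $k_i$ be given and let node $j$ charge $V_j\ge0$ per chunk. The designer chooses the sets $\mathcal S_i$, and with them the code lengths $n_i=|\mathcal S_i|$. Let $T^*(B)$ be the least optimal latency among designs with $\sum_iV(\mathcal S_i)\le B$. Put $k=\max_ik_i$.

**Theorem 4.** *Assume (1) and rational data, and fix $\eta\in(0,1]$. If $T^*(B)<\infty$, one can compute in polynomial time code lengths, a placement and a policy such that*

$$\bar T\le CL^5\,T^*(B),\qquad \sum_iV(\mathcal S_i)\le(1+\eta)B+C\,k\,m(m+L)\,V_{\max},$$

*where $C$ depends only on $\kappa$ and $\eta$.*

The benchmark is the true latency of the best adaptive scheduler on the best placement. For fixed nodes with positive prices and bounded $k$, the additive term is $o(B)$ as the number of files grows.

## V. Examples

Both examples use $m\ge2$ exponential nodes of rate one.

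**Chunk backlog does not determine latency.** Let $\rho=1-1/m$. Store one file with an $(m,m)$ code, and one single-chunk file on each node. Give every file the rate $\rho/2$. There is no routing choice, and all non-idling policies have the same distribution of chunk queue lengths. Under probabilistic scheduling each node is an M/M/1 queue with mean sojourn time $m$, so $\bar T\ge m$.

Now give the wide file deadline $m$ and the others deadline $1$. Then $\sigma(J)\le|J|$, and

$$K_t(J)\ge|J|\bigl(1+t/m+\min(m,t)/4\bigr)\ge|J|\sqrt t .$$

Hence $\Psi^*/\hat\lambda\le2$, and Theorem 2 gives $T^*=O(\log^5m)$.

A non-idling policy shows the same effect. Give the single-chunk files non-preemptive priority, and serve wide requests in order. Then $O(m)$ single-chunk requests are present on average. The number of wide requests is at most the longest queue, whose mean is $O(m\log m)$. So $\bar T=O(\log m)$.

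**One logarithm is necessary.** Store a single $(m,m)$ file with rate $1/4$. Deadline $1$ is feasible, so $\Psi^*/\hat\lambda=1$. Every request waits for the maximum of $m$ exponential reads, so $T^*\ge\ln m$.

## VI. Conclusions

Under (1), one convex program determines the latency of optimal scheduling within $O(\log^5(2mR))$ and supports a global guarantee for the joint design problem. The constants are large, and we make no claim about practical performance on small systems. The best exponent in Theorem 2 lies between one and five. Heavy-tailed service and redundant reads with cancellation are not covered.

## Appendix

### A. Proof of Lemma 1

Let $\tilde\pi$ be a random vector in $[0,1]^{\mathcal M}$ with constant sum and mean $\pi$. Then $\mathbb E|\tilde\pi_j-\pi_j|\le2p_j$, and the deviations on $J$ and on its complement are opposite. Therefore

$$\mathbb E|\tilde\pi(J)-\pi(J)|\le2\min\{p(J),p(\mathcal M\setminus J)\}\le4f_\pi(J).\tag{5}$$

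Fix a file $i$ with rate-weighted mean deadline $\bar D$. Call a class *short* if $D_a\le2\bar D$, and *long* otherwise. The short classes have total rate $\nu_0\ge\lambda_i/2$. Let $\pi_0$ be their average marginals.

Replace each long class $a$ by a class with rate $2\nu_a$, marginals $(\pi_a+\pi_0)/2$ and deadline $D_a$. Put the remaining rate in one class with marginals $\pi_0$ and deadline $2\bar D$. The value of the file is at most $4\lambda_i\bar D$. We have only merged portions of classes and raised deadlines. By Jensen's inequality, no term of $K_t$ decreases and $\operatorname{dev}$ does not increase.

Let $f_i'$ be the contribution of the file to $f_{P'}(J)$. Concavity gives $\nu_0f_{\pi_0}(J)\le f_i'$. By (5), the short classes contribute at most $4f_i'$ to $\sum_a\nu_a|\pi_a(J)-\pi_0(J)|$. The long classes also contribute at most $4f_i'$, by (5) applied to a fair choice between $\pi_a$ and $\pi_0$. Centering at the mean $\bar\pi_i(J)$ instead of $\pi_0(J)$ at most doubles this sum. Summing over files completes the proof. $\square$

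### B. Proof of Theorem 1

Fix a policy with $\bar N=\hat\lambda\bar T<\infty$.

**The plan.** By Wald's identity and (1), a node that starts afresh and never pauses completes at most $\mu_jt+\kappa-1$ reads on average in time $t$. Allowing for a read in progress, the bound is $\mu_jt+\kappa$ from any state.

Choose $t_n\to\infty$ with $\mathbb EN(t_n)\le\bar N+1$. Pass to a subsequence along which the following limits exist:

- $\nu_{i,\mathcal A}$, the expected number of file-$i$ requests completed by $t_n$ using the node set $\mathcal A$, divided by $t_n$;
- $\lambda_iT_i$, the average over $[0,t_n]$ of the expected number of unfinished file-$i$ requests.

Then $\sum_{\mathcal A}\nu_{i,\mathcal A}=\lambda_i$ and $\sum_i\lambda_iT_i\le\bar N$. Let $P$ have one class for each pair $(i,\mathcal A)$, with rate $\nu_{i,\mathcal A}$, marginals $\mathbf 1_{\mathcal A}$ and deadline $\max\{T_i,\max_{j\in\mathcal A}1/\mu_j\}$. Its load $\Lambda_j$ is the limiting completion rate of node $j$, so $\Lambda_j\le\mu_j$ and $P$ is a plan.

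**Its value.** Fix $0<x\le1/\mu_{\min}$. In each request, mark the first read, if any, that starts at a node with $1/\mu_j\ge x$. The length of a marked read is independent of the history at its start. By (2) and the Paley–Zygmund inequality, it is at least $x/2$ with probability at least $1/(8\kappa)$.

At most $m$ reads are in progress at $t_n$. So the expected number of requests that spend at least $x/2$ in the system before $t_n$ is at least

$$\frac{t_n}{8\kappa}\sum_{i,\mathcal A}\nu_{i,\mathcal A}\,\mathbf 1\Bigl\{\max_{j\in\mathcal A}1/\mu_j\ge x\Bigr\}-o(t_n).$$

Integrating over $x$ gives $\sum\nu_{i,\mathcal A}\max_{j\in\mathcal A}1/\mu_j\le16\kappa\bar N$. Thus $P$ has value at most $17\kappa\bar N$, and the plan $P'$ of Lemma 1 has value at most $68\kappa\bar N$.

**Feasibility.** Fix $J$ and $t$, and write $\alpha_i=\bar\pi_i(J)\le|J|$. Let $I(s)$ count the arrivals up to time $s$, with weight $\alpha_i$ for file $i$. Let $Q(s)$ count the reads completed in $J$.

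Give an unfinished file-$i$ request with $d$ completed reads in $J$ the weight $(\alpha_i-d)_+$. Let $Z(s)$ be the total weight, and put $G=Z-I+Q$. Write $\Delta$ for increments over $(s,s+t]$. Write $\langle\cdot\rangle$ for the upper limit in $n$ of the expectation averaged over $s\in[0,t_n-t]$.

The weight of a request has total variation at most $2\alpha_i$, is bounded by $\alpha_i$, and vanishes outside the request's stay. Hence

$$\langle|\Delta Z|\rangle\le2\sum_i\lambda_i\alpha_i\min(T_i,t).$$

A request contributes $(d-\alpha_i)_+$ to $G$ while present, and $|\mathcal A\cap J|-\alpha_i$ afterwards. This contribution is monotone in time. Requests unfinished at $t_n$ contribute $O(m(\bar N+1))$ in expectation, which is negligible. Hence

$$\langle|\Delta G|\rangle\le t\operatorname{dev}_P(J).$$

Attach to each node its sequence of read times. Let $\hat Q\ge\Delta Q$ be the number of reads that $J$ would complete in $(s,s+t]$ if its nodes worked through these sequences without pause from time $s$. Then $\langle\hat Q-\Delta Q\rangle\le t\delta(J)+\kappa|J|$. Since $\Delta I-\Delta Q=\Delta Z-\Delta G$, Lemma 1 yields

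$$\langle|\Delta I-\hat Q|\rangle\le2\sum_i\lambda_i\alpha_i\min(T_i,t)+16tf_{P'}(J)+t\delta(J)+\kappa|J|.\tag{6}$$

The variable $\hat Q$ is a function of the history at time $s$ and of the read times. It is therefore independent of $\Delta I$. Let $U$ be the difference of two independent copies of $\Delta I$, and put $v=\sigma(J)\sqrt t$. Then $\mathbb EU^2=2v^2$ and $\mathbb EU^4\le2v^2(|J|^2+6v^2)$. By the triangle and Hölder inequalities,

$$\mathbb E|\Delta I-\hat Q|\ge\frac{\mathbb E|U|}2\ge\frac{(\mathbb EU^2)^{3/2}}{2(\mathbb EU^4)^{1/2}}\ge\frac{v^2}{|J|+3v}\ge\frac v3-\frac{|J|}9 .$$

All deadlines of file $i$ are at least $T_i$. Comparing with (6) gives $v\le48\kappa K_t(J)$ for $P'$. So $P'$ is feasible in (4). $\square$

### C. Proof of Lemma 2

Constants here may depend on $\kappa$ and $\beta$. Each file-$i$ request independently receives class $a$ with probability $\nu_a/\lambda_i$.

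**Step 0: small $\Psi$.** Definition 2 gives $\Lambda_j/\mu_j\le\Psi$. If $\Psi<1/2$, use the fixed marginals $\pi_a$ and serve in arrival order. Each node is an M/G/1 queue with load below $1/2$. By (2) and the Pollaczek–Khinchine transform, a chunk's sojourn time $\tau_j$ satisfies $\mathbb Ee^{\mu_j\tau_j/(8\kappa)}\le2$. A class-$a$ request then has mean latency at most $8\kappa D_a\ln(2m)$, which proves the lemma with an empty list. From now on $\Psi\ge1/2$.

**Step 1: noise.** Each node runs consecutive *slots* with independent lengths distributed as $X_j$. If a chunk is waiting when a slot starts, the slot is a read. Otherwise the node idles for an independently sampled duration. The slot sequences are thus renewal processes that we may take independent of each other and of the arrivals and dispatching randomness.

Requests are dispatched by (3), with a predictable flow bounded by $c_{jl}/2$. Let $A_j$ count chunk arrivals at $j$, let $a_j(t)$ be their intensity, and let $E_j$ count completed slots. Define

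$$\xi_j(t)=A_j(t)-\int_0^ta_j(u)\,du-E_j(t)+\mu_jt,\qquad \xi_J=\sum_{j\in J}\xi_j .$$

For a class-$a$ request sent to the set $\mathcal A$, we have $\mathbb E|\mathbf 1_{j\in\mathcal A}-\pi_{aj}|\le3p_{aj}$. Arguing as in (5), and using that the plan is mixed,

$$\sum_a\nu_a\,\mathbb E\bigl||\mathcal A\cap J|-\bar\pi_{i(a)}(J)\bigr|\le22f(J).$$

For $z\ge0$, the number $z-z^2$ is at most the distance from $z$ to the integers. We obtain

$$\mu(J)\le\sigma(J)^2+22c(J),\qquad\sum_a\nu_a\mathbb E|\mathcal A\cap J|^2\le2\sigma(J)^2+44|J|f(J).\tag{7}$$

Put $U(J)=\sigma(J)^2+|J|c(J)$, and note that $U(\{j\})\le2\mu_j$. We claim that, conditionally on the history at any fixed time $s$, for all $w>0$ and $x\ge1$,

$$\mathbb P\Bigl(\sup_{0\le v\le w}|\xi_J(s+v)-\xi_J(s)|>C\bigl(\sqrt{wU(J)x}+|J|x\bigr)\Bigr)\le e^{-x}.\tag{8}$$

Take $|u|\le1/(8\kappa|J|)$. For the arrivals, $e^z\le1+z+z^2$ on $[-1,1]$ and (7) show that

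$$\exp\Bigl(u\sum_{j\in J}\bigl(A_j(t)-\textstyle\int_0^ta_j\bigr)-44u^2U(J)t\Bigr)$$

is a supermartingale. This remains true if the entire slot sequences are revealed in advance.

For the slots, put $\gamma=u-8\kappa u^2$. By (2), the normalized slot lengths $Y_n$ of node $j$ satisfy $\mathbb Ee^{\gamma Y_n}\le1+\gamma+2\kappa\gamma^2\le e^u$. Stop the supermartingale $\prod_ne^{\gamma Y_n-u}$ at index $E_j(t)+1$ and condition on the observed history. It follows that

$$g_j(t)\exp\bigl(u(\mu_jt-E_j(t))-8\kappa u^2\mu_jt\bigr)$$

is a supermartingale. Here $g_j(t)$ is the conditional expectation of $e^{\gamma Y'}$, where $Y'$ is the normalized residual length of the current slot. By (2), $|\ln g_j|\le4\kappa|u|$.

Multiply these processes and use (7). The result is that $\exp(u\xi_J(t)-Cu^2U(J)t)$, times a factor in $[1/2,2]$, is a supermartingale. The maximal inequality with $|u|=\min\{1/(8\kappa|J|),\sqrt{x/(wU(J))}\}$ proves (8).

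**Step 2: a constant drain.** Let $J$ minimize $c(J)$ over nonempty sets, which is a minimum-cut computation. List the pair $(J,t_*)$ with $t_*=72\beta^2m^2\Psi^2/\mu_{\min}$.

If $c(J)\le\mu_{\min}/44$, then (7) gives $\sigma(J)^2\ge\mu_{\min}/2$. Since $K_t(J)\le3m\Psi+tc(J)$, the listed constraint then forces $c(J)\ge\mu_{\min}/(24\beta^2m\Psi)$. In either case every nonempty set $J'$ satisfies

$$c(J')\ge4m\delta_0,\qquad\text{where }\delta_0=\frac{\mu_{\min}}{400\beta^2m^2\Psi}.$$

Add a sink $0$. Give edge $\{j,l\}$ capacity $c_{jl}/4$ and edge $\{j,0\}$ capacity $\delta_j/4$. By the max-flow min-cut theorem, all nodes can simultaneously send $\delta_0$ to the sink. The part $\varphi^\circ$ of this flow between nodes satisfies

$$|\varphi^\circ_{jl}|\le c_{jl}/4,\qquad(\operatorname{div}\varphi^\circ)_j\ge\delta_0-\delta_j/4.\tag{9}$$

**Step 3: routing at each time scale.** We use the following form of Räcke's theorem [15].

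> For a connected undirected capacitated graph on $\mathcal M\cup\{0\}$, one can compute in polynomial time $\mathrm{poly}(m)$ sets $J_q\subseteq\mathcal M$ and flows $\psi_q$ with two properties. For every $b\in\mathbb R^{\mathcal M}$, the flow $\sum_qb(J_q)\psi_q$ has net outflow $b_j$ at each $j\in\mathcal M$. For every edge $e$, we have $\sum_q\operatorname{cut}(J_q)|\psi_q(e)|\le\alpha\operatorname{cap}(e)$, where $1\le\alpha=O(\log2m)$.

In the language of [15], $q$ ranges over the edges of a convex combination of decomposition trees. The set $J_q$ is the side of the edge not containing $0$. The flow $\psi_q$ is the unit flow along the associated path, times the weight of the tree.

Let $\Gamma=C_0L^5$, where $C_0$ is a large constant, and let $H=1+\Psi/m\le3\Psi$. Put $w_s=2^sH^2/\mu_{\max}$. Let $\ell$ be the least index with $w_\ell\ge\Gamma\mu_{\max}/\delta_0^2$, and set $W=w_\ell$ and $d=\delta_0W/2$. Using $H\ge\Psi/m$, we have

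$$1\le\ell\le C(L+\log\Gamma),\qquad \max\Bigl\{\Gamma(H+\Psi),\ \tfrac12\sqrt{\Gamma\mu_{\max}W}\Bigr\}\le d\le C\Gamma m^2R\Psi.\tag{10}$$

In particular, the bound on the number of scales does not depend on the load. Define the nondecreasing concave functions

$$h_j(w)=\Gamma H+\delta_jw+\sum_a\nu_a\pi_{aj}\min(\Gamma D_a,w).$$

For $1\le s\le\ell$, apply Räcke's theorem to the graph with capacity $w_sc_{jl}$ on $\{j,l\}$ and $h_j(w_s)$ on $\{j,0\}$. Its cut function $\hat K_s$ satisfies $\hat K_s(J)\ge\Gamma K_{w_s/\Gamma}(J)$. List the pairs $(J_q,w_s/\Gamma)$; this completes the list. The listed constraints and $\hat K_s(J)\ge\Gamma|J|+w_sc(J)$ give

$$w_sU(J_q)\le2\beta^2\hat K_s(J_q)^2/\Gamma,\qquad|J_q|\le\hat K_s(J_q)/\Gamma.\tag{11}$$

Split the routing of $b$ into its part $F_sb$ between nodes and its part $P_sb$ on sink edges. These maps are linear, and $b=\operatorname{div}F_sb+P_sb$. Set $F_0=0$ and $P_0b=b$.

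Let $\zeta=1/(1000\alpha\ell)$. For $s\ge1$, call $b$ *$s$-good* if $|b(J_q)|\le\zeta\hat K_s(J_q)$ for all the sets of scale $s$. Call $b$ *$0$-good* if $|b_j|\le\zeta\Gamma H$ for all $j$. Every $s$-good vector satisfies

$$|(F_sb)_{jl}|\le\alpha\zeta w_sc_{jl},\qquad|(P_sb)_j|\le\alpha\zeta h_j(w_s).\tag{12}$$

**Step 4: the policy.** Divide time into epochs of length $W$. In an epoch starting at $t_0$, put $\bar\xi(t)=\xi(\max(t,t_0))-\xi(t_0)$. An *alarm* occurs at the first time when, for some $s$, an increment of $\bar\xi$ over an interval of length at most $w_s$ fails to be $s$-good. Until the alarm, set

$$\varphi(t)=\sum_{s=1}^{\ell}(F_s-F_{s-1})\,\frac{\bar\xi(t)-\bar\xi(t-w_{s-1})}{w_{s-1}},$$

using left limits so that $\varphi$ is predictable. After the alarm, set $\varphi=0$ until the epoch ends. By (12), $|\varphi_{jl}|\le3\ell\alpha\zeta c_{jl}\le c_{jl}/4$.

The policy dispatches by (3) with the flow $\varphi^\circ+\varphi(t)$. A class-$a$ chunk arriving at node $j$ at time $u$ gets the due date $u+\Gamma D_a+\gamma_j$, where $\gamma_j=\Gamma H/\mu_j$. Each slot takes a waiting chunk with the earliest due date.

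Let $y(t)=\xi(t)-\int_0^t\operatorname{div}\varphi$. We claim that, over any interval of length $w$ that lies in one epoch and precedes its alarm,

$$|\Delta y_j|\le h_j(w)/100.\tag{13}$$

Let $\bar\xi_s(t)$ be the average of $\bar\xi$ over $[t-w_{s-1},t]$. Then $\Delta y=\Delta\bar\xi-\sum_s(P_{s-1}-P_s)\Delta\bar\xi_s$. Let $n$ be the least index with $w_n\ge w$. Telescoping gives

$$\Delta y=P_n\Delta\bar\xi+\sum_{1\le s\le n}(P_{s-1}-P_s)\,\Delta(\bar\xi-\bar\xi_s)-\sum_{s>n}(P_{s-1}-P_s)\,\Delta\bar\xi_s .$$

We bound coordinate $j$ of each term by (12).

- The first term is at most $2\alpha\zeta h_j(w)$. For $n\ge1$ use $h_j(w_n)\le2h_j(w)$. For $n=0$ use $\Gamma H\le h_j(w)$.
- For $s\le n$, the vector $\bar\xi-\bar\xi_s$ is an average of increments of length at most $w_{s-1}$. The term is at most $4\alpha\zeta h_j(w_n)\le8\alpha\zeta h_j(w)$.
- For $s>n$, the vector $\Delta\bar\xi_s$ is $w/w_{s-1}$ times such an average. Since $h_j(w)/w$ is nonincreasing, the term is at most $3\alpha\zeta h_j(w)$.

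The total is at most $10\ell\alpha\zeta h_j(w)$, which proves (13).

**Step 5: alarms are rare.** Let $\epsilon=1/(100m^3R)$. At scale $s$, cut the epoch into blocks of length $w_s$. Every interval of length at most $w_s$ lies in two consecutive blocks. Apply (8) from the start of each block, with $w=2w_s$ and $x=C(L+\ell)$, to each set of that scale. At scale $0$ use the singletons.

By a union bound, all these estimates hold with conditional probability at least $1-\epsilon^2$, given the history at the start of the epoch. By (11), the increments are then at most $C(\sqrt{x/\Gamma}+x/\Gamma)\hat K_s(J_q)$ for $s\ge1$. For $s=0$ they are at most $CHx$. So no alarm occurs, provided that

$$\Gamma\ge Cx/\zeta^2=C\alpha^2\ell^2(L+\ell).$$

By (10), this holds when $C_0$ is large enough.

Fix a node $j$. Let $\Omega$ be the oscillation of $\xi_j$ over an epoch. Put $\Theta=\Omega$ if the epoch has an alarm, and $\Theta=0$ otherwise. After an alarm, $y$ and $\xi$ have the same increments. Hence on every interval of length $w$ within an epoch,

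$$\Delta y_j\le h_j(w)/100+\Theta.\tag{14}$$

By (8) and (10), the conditional mean of $e^{2\Omega/d}$ is at most $4$ when $C_0$ is large. The Cauchy–Schwarz inequality gives

$$\mathbb E\bigl[e^{\Theta/d}\mid\text{history at the start of the epoch}\bigr]\le1+2\epsilon.\tag{15}$$

**Step 6: counting requests.** Fix a time $t$. Let $O_j$ be the number of chunks present at node $j$ whose due dates are at most $t$. An unfinished request either has such a chunk or has some due date after $t$.

If class $a$ uses node $j$, then $\gamma_j\le\Gamma D_a+\Gamma\Psi/(m\mu_j)$. So the expected number of requests that have arrived and have a due date after $t$ is at most

$$2\Gamma\Psi+\sum_j\frac32\Lambda_j\frac{\Gamma\Psi}{m\mu_j}\le4\Gamma\Psi.\tag{16}$$

It remains to bound $\mathbb EO_j$. Let $B(w)$ count the chunks that arrive at $j$ in $(t-w,t]$ with due dates after $t$. Suppose $O_j>0$. Let $t-w$ be the start of the current period during which chunks due by $t$ have been present without interruption. Then $\gamma_j\le w\le t$. Every slot that starts after $t-w$ and before $t$ serves such a chunk. With increments taken over $(t-w,t]$, (9) gives

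$$O_j\le2+\Delta A_j-\Delta E_j-B(w)\le2+\Delta y_j-\bigl(\delta_0+\tfrac34\delta_j\bigr)w-B(w).\tag{17}$$

Put $b(w)=\sum_a\nu_a\pi_{aj}\min(\Gamma D_a+\gamma_j,w)$. Then $b(w)\le\Gamma(\Psi+H)\le d$. For $w\ge\gamma_j$ we have $\Gamma H=(\Lambda_j+\delta_j)\gamma_j\le b(w)+\delta_jw$, and so

$$h_j(w)\le2\bigl(b(w)+\delta_jw\bigr).\tag{18}$$

The compensator of $B(w)$ is at least $b(w)/2$. The Poisson Chernoff bound therefore gives $\mathbb P(B(w)\le b(w)/4)\le e^{-b(w)/16}$. Apply it at one point $w\le t$ for each attained value $b(w)=2^n\Gamma H/100$, $n\ge0$. By monotonicity, with probability at least $1-\epsilon$,

$$B(w)\ge b(w)/8-\Gamma H/100\quad\text{for all }w\le t.$$

Outside this event, the inequality holds with an additional loss of at most $d$. On the event, (17) and (18) give

$$O_j\le\Delta y_j-(\delta_0+\delta_j/2)w-h_j(w)/25 .$$

The interval $(t-w,t]$ consists of at most two partial epochs and at most $w/W$ full ones. Also $h_j(W)\le(\delta_0+\delta_j)W$ by (10). Hence (14) yields $O_j\le\sum\Theta-\delta_0w/2$, where the sum is over the epochs that the interval meets.

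Number the epochs $0,1,2,\dots$ backwards from $t$. An interval that reaches epoch $n$ has $w\ge(n-1)_+W$. For $z,z'\ge0$ we have $(z-z')_+\le e^{-z'}(e^z-1)$. Using (15),

$$\begin{aligned}\mathbb EO_j&\le\epsilon d+\sum_{n\ge0}\mathbb E\bigl(\Theta_0+\dots+\Theta_n-(n-1)_+d\bigr)_+\\&\le\epsilon d+d\sum_{n\ge0}e^{1-n}\bigl((1+2\epsilon)^{n+1}-1\bigr)\le C\epsilon d .\end{aligned}$$

By (10), $\sum_j\mathbb EO_j\le C\Gamma\Psi$. Together with (16), this gives $\mathbb EN(t)\le CL^5\Psi$. $\square$

### D. Proof of Theorem 3

We try the values $\Psi=2^n\hat\lambda/\mu_{\max}$ for $n=0,1,2,\dots$ For a given $\Psi$, give file $i$ one class for each grid deadline up to $4\max(\Psi/\lambda_i,1/\mu_{\min})$. In the variables $(\nu_a,\nu_a\pi_a)$, these plans form a rational polytope $\mathcal P$ of polynomial size.

Run the ellipsoid method [18] in the affine hull of $\mathcal P$. Cut off any query point that lies outside $\mathcal P$ or has value above $\Psi$. Otherwise mix the plan by Lemma 1, and compute the list of Lemma 2 with value bound $4\Psi$ and $\beta=100\kappa$. If all listed constraints hold, return the policy. If one fails, it also fails for the query plan, because mixing preserves $\sigma$ and does not decrease $K_t$. That convex constraint supplies a cutting plane.

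Suppose $\Psi\ge300\kappa\hat\lambda T^*$. Apply Appendix B to a nearly optimal policy, round the deadlines up, and merge classes with the same file and deadline. This gives a point of $\mathcal P$ that satisfies (4) and has value at most $\Psi/2$.

At the times in $\mathcal T$, the function $K_t(J)$ is concave and at least $1$, while $\sigma(J)\sqrt t$ is convex and at most $2^{\mathrm{poly}}$. So a copy of $\mathcal P$ shrunk towards this point by a factor $2^{-\mathrm{poly}}$ survives every cut. By the usual volume argument, the method returns a policy within polynomially many steps. We abandon each value of $\Psi$ after that many steps. The first success has $\Psi\le600\kappa\hat\lambda T^*$, and its policy has $\bar T\le CL^5T^*$.

Finally, only polynomially many values are tried. If $T^*<\infty$, Theorem 1 and Step 2 of Appendix C give marginals with positive slack at every node. The linear program that maximizes the least slack then has value at least $2^{-\mathrm{poly}}$. Probabilistic scheduling with its solution shows that $T^*\le2^{\mathrm{poly}}$. $\square$

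### E. Proof of Theorem 4

Follow Appendix D with $\mathcal S_i=\mathcal M$, adding to $\mathcal P$ the linear constraint $\sum_{i,j}V_j\bar\pi_{ij}\le B$. The plan obtained from an optimal design satisfies it. Before testing a query plan, we mix it and round it as follows. Unadorned symbols refer to the mixed plan.

**Splitting classes.** For a class $a$ of file $i$, put

$$x_{jl}=\eta\,\frac{p_{aj}p_{al}}{p_a(\mathcal M)},\qquad x_j=\sum_{l\ne j}x_{jl}\le\eta p_{aj},\qquad z_j=\pi_{aj}-x_j/2 .$$

Since $x_j\le1/2$, the vector $x$ satisfies Edmonds' degree and odd-set inequalities. It is therefore the mean of a random matching on $\mathcal M$ [17, Ch. 25]. Attach a pendant edge to each node. Since $0\le z_j\le1-x_j$, we can add the pendant edge of an unmatched node $j$ with conditional probability $z_j/(1-x_j)$. So $(x,z)$ lies in the matching polytope of the enlarged graph, and its coordinates sum to $k_i$.

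Adjacent vertices of a matching polytope differ by one alternating path or cycle [17, Ch. 25], so their sizes differ by at most one. The section at size $k_i$ is therefore integral. Hence $(x,z)$ is a convex combination of polynomially many matchings of size $k_i$, which can be found in polynomial time [18].

Each matching defines marginals $\tilde\pi$, equal to $1$ on nodes covered by pendant edges, $1/2$ on paired nodes, and $0$ elsewhere. Their sum is $k_i$ and their support has at most $2k_i$ nodes. Moreover, $f_{\tilde\pi}(J)$ is at least a quarter of the number of pairs that cross $J$. Thus

$$\mathbb E\tilde\pi=\pi_a,\qquad\mathbb P(\tilde\pi_j>0)\le(1+\eta)\pi_{aj},\qquad\mathbb Ef_{\tilde\pi}(J)\ge\eta f_{\pi_a}(J)/4 .$$

Split class $a$ according to this distribution, keeping its deadline.

**Selecting classes.** Let $\beta=100\kappa$ and $\beta'=\lceil14\beta/\sqrt\eta\rceil$. Let $\mathcal T$ be the set of Lemma 2 for $\beta'$ and the value bound $16\Psi$. Vary the rates of the new classes while preserving each file's total rate and the following linear quantities:

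- the value, the loads $\Lambda_j$ and the capacities $c_{jl}$ of the split plan;
- the second moments $\sum_a\nu_a\tilde\pi_{aj}\tilde\pi_{al}$;
- the sums $\sum_a\nu_a\tilde\pi_{aj}\min(D_a,t)$ for $t\in\mathcal T$;
- the price $\sum_a(\nu_a/\lambda_{i(a)})\,V(\operatorname{supp}\tilde\pi_a)$, which is at most $(1+\eta)B$.

There are $q=O(m(m+L))$ such quantities. A basic solution has at most $r+q$ positive rates. So the files that retain more than one class have at most $2q$ classes in total. Store each file on the union of the supports of its retained classes. The storage cost is at most $(1+\eta)B+4qkV_{\max}$.

**Testing.** Mix the resulting plan once more, and mark its quantities by a tilde. Its value is at most $16\Psi$. Jensen's inequality, (5) and the bound $\operatorname{dev}\le16f$ give the first inequality below, and the preserved quantities give the second:

$$\tilde\sigma(J)^2\le2\sigma(J)^2+40|J|f(J),\qquad\tilde K_t(J)\ge K_{\eta t}(J)/4\quad(t\in\mathcal T).$$

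Also $\eta t|J|f(J)\le K_{\eta t}(J)^2/4$. So if $\sigma(J)\sqrt{\eta t}\le\beta K_{\eta t}(J)$, then

$$t\,\tilde\sigma(J)^2\le\frac{2\beta^2+10}{\eta}\,K_{\eta t}(J)^2\le\beta'^2\,\tilde K_t(J)^2 .$$

Test the rounded plan by Lemma 2 with the constant $\beta'$. A failure at $(J,t)$ shows that the query plan violates its convex constraint at $(J,\eta t)$, and this supplies a cutting plane. The rest of Appendix D applies unchanged, with $T^*(B)$ in place of $T^*$. $\square$
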